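\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RY}{\overline{R}^{Y}}
\newcommand{\Hb}{\overline{H}}

\title{Minimum Classical Shares Can Force a\\ Quantum Share of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum secret sharing with $N$ classical shares and one quantum share. Per qubit of the secret, a non-redundant classical share takes at least $2$ bits and the quantum share takes at least $1$ qubit. We show that these minima can be achievable separately and yet very far from achievable together. First, we construct access structures for which all classical shares can have rate $2$ and the least quantum rate that permits this is $\Theta(N)$. Second, for an absolute constant $c>0$ and every $0<\delta<1$, infinitely many access structures admit classical rates $2$ with quantum rate $2N+2$, while a quantum rate of at most $N^{1-\delta}$ forces the average classical rate to be at least $N^{c\delta}$. Decoding and security are exact, and rates are asymptotic in the length of the secret. The achievable schemes purify a scheme for the dual access structure. The converse rests on a composition inequality which multiplies classical share size bounds across layers of majority gates and remains valid in the presence of a quantum system.
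\end{abstract}

\allowdisplaybreaks
\section{Introduction}

When a quantum secret is spread over one quantum memory and many classical memories, is there any reason to make the quantum memory larger than the secret? The natural scheme does not do so. It encrypts the secret with the quantum one-time pad \cite{AMTW,BR}, keeps the encrypted state in the quantum memory, and distributes the key with a classical secret sharing scheme. The classical version of the question has a negative answer. If one share belongs to every qualified set and is not qualified alone, then we may fix its value, use the resulting scheme on the other shares to distribute a key, and replace the special share by the encrypted secret. That share is now as small as the secret and no other share has grown. We will see that a quantum share behaves differently: keeping the classical shares minimal may require a quantum share whose size is proportional to that of all classical shares combined.

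\subsection{Classical Share Rates versus Quantum Share Rates}

Quantum secret sharing \cite{HBB,CGL,Gottesman} with some shares classical goes back to \cite{NMI,SS,FG}. Our starting point is the work of Sun \cite{Sun}, who fixed the type of each share and asked for the region of all achievable share rates. Sun determined this region for twin threshold access structures and for at most two shares of each type. In all of these regions, the classical rates are constrained only by $R_i^Y\geq 2$, and no bound involves both a classical and a quantum rate. All of the optimal schemes are built on the one-time pad, and all of the converses follow from the basic entropy inequalities. We ask how far this picture extends, and show that it fails by polynomial factors as soon as there are many classical shares, even with a single quantum share.

Two lines of earlier work supply ingredients. The first concerns duality in classical secret sharing. Kaced \cite{Kaced} showed that limits of entropy functions are not closed under polymatroid duality, and Csirmaz \cite{Csirmaz} turned this into an explicit matroid. Kapre \cite{Kapre} used that matroid to obtain an access structure that has perfect schemes with information ratio approaching $1$, while its dual requires ratio at least $1926/1925$. As reported in \cite{Kapre}, Peng \cite{Peng} then obtained the gap $336/335$ and Lasri \cite{Lasri} obtained polynomially growing gaps. The second line concerns quantum entropy. Sun \cite{SunCone} and Fanizza \cite{Fanizza} observed that conditioning on a purifying system realizes polymatroid duality, and Fanizza did so with classical registers and one quantum memory. Together these results point to schemes with a large quantum share that outperform the one-time pad. They do not tell us how large that share must be. A classical lower bound says nothing directly about a general scheme with, say, two qubits per secret qubit, especially since classical entropy inequalities can fail when conditioned on a single qubit \cite{Fanizza}.

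Our results are as follows. We first record an operational form of the purification idea: with one quantum share, the classical rates of any scheme carry over to the dual access structure, if the quantum share is enlarged (Theorem \ref{thm:dual}). Our main contribution is the converse (Theorem \ref{thm:conv}). Starting from any access structure whose average classical share rate exceeds $\beta>1$, in the almost entropic sense defined below, we compose $k$ layers of it with majority gates and take a majority of $2M+1$ copies of the result. Every quantum scheme for the composed structure satisfies
\[
\frac{\mbox{average classical rate}}{\beta^k}+\frac{\mbox{quantum rate}}{M+1}~\geq~2 .
\]
Finally, we apply both theorems to Csirmaz's matroid (Theorem \ref{thm:main}). This gives access structures where minimum classical rates are achievable and the quantum rate needed for them is $\Theta(N)$, and others where a polynomial saving in the quantum rate costs a polynomial factor in the classical rates. We are not aware of an earlier lower bound on the rate of a single quantum share that grows with $N$. The basic inequalities, applied to the shares and the reference system, cannot detect any of this (Remark \ref{rem:basic}).

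Specialized to the one-time pad, Theorem \ref{thm:main} yields a polynomial classical duality gap. We claim no novelty for that consequence, which is due to Lasri; we know \cite{Lasri} only through \cite{Kapre}, do not use it, and have not compared the proofs. Amplifying an entropy gap through a product construction was done for index coding by Blasiak, Kleinberg and Lubetzky \cite{BKL}.

\section{Problem Statement}

We use the model of \cite{Sun} with $N$ classical shares and one quantum share. The secret $Q_0$ has $\lambda_0$ qudits of dimension $q$ and is maximally entangled with a reference system $R$. The encoder is a quantum channel that maps $Q_0$ to classical shares $Y_1,\cdots,Y_N$ and a quantum share $Q$, where $Y_i$ has $\lambda_i^Y$ $q$-ary digits and $Q$ has $\lambda^Q$ qudits. Entropies are in $q$-ary units. We write $[N]=\{1,\cdots,N\}$ and $Y_A=(Y_i)_{i\in A}$.

By Theorem 1 of \cite{Sun}, $Q$ must belong to every qualified set. We therefore describe an \emph{access structure} by an upward closed family $\Gamma$ of subsets of $[N]$ with $\emptyset\notin\Gamma$ and $[N]\in\Gamma$. A set $A$ is \emph{qualified} if $A\in\Gamma$, written $\Gamma(A)=1$, and \emph{forbidden} otherwise, written $\Gamma(A)=0$. We assume that no index is redundant, i.e., each lies in some minimal qualified set. The decoding and security constraints are
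\begin{eqnarray}
I(R;Y_A,Q)=2\lambda_0\,\Gamma(A),~~\forall A\subseteq[N], \qquad I(R;Y_{[N]})=0. \label{con}
\end{eqnarray}
The share rates and the average classical rate are
\begin{eqnarray}
R_i^Y=\frac{\lambda_i^Y}{\lambda_0},\qquad R^Q=\frac{\lambda^Q}{\lambda_0},\qquad \RY=\frac1N\sum_{i\in[N]}R_i^Y .
\end{eqnarray}
A tuple $(R_1^Y,\cdots,R_N^Y,R^Q)$ is \emph{achievable} if some scheme satisfying (\ref{con}), for some $\lambda_0$ and $q$, has no larger rate in any coordinate. The closure of the set of achievable tuples is denoted by $\mathcal{R}^*(\Gamma)$. The converse argument for Theorem 2 of \cite{Sun} gives $R_i^Y\geq2$ and $R^Q\geq1$ throughout $\mathcal{R}^*(\Gamma)$.

\section{Results}

The \emph{dual} of $\Gamma$ is given by $\Gamma^\perp(A)=1-\Gamma(A^c)$, where $A^c=[N]\setminus A$. The two rate regions are related as follows.

\begin{theorem}\label{thm:dual}
For every access structure $\Gamma$,
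\begin{eqnarray}
(R_1^Y,\cdots,R_N^Y,R^Q)\in\mathcal{R}^*(\Gamma) &\Rightarrow& \Big(R_1^Y,\cdots,R_N^Y,~R^Q+1+\sum_{i}R_i^Y\Big)\in\mathcal{R}^*(\Gamma^\perp).
\end{eqnarray}
\end{theorem}

Section \ref{sec:dual} contains the proof. It combines the complementarity of pure state secret sharing \cite{CGL,Gottesman} with the random phases that appear in \cite{Fanizza}. The question is whether the large increase in the quantum rate can be avoided.

\vspace{0.1in}
To state the converse we need two notions. The \emph{composition} $\Gamma_1\circ\Gamma_2$ replaces each index of $\Gamma_1$ by a disjoint copy of the index set of $\Gamma_2$, called a \emph{block}. A set is qualified if the blocks in which it is qualified under $\Gamma_2$ form a qualified set of $\Gamma_1$. We write $G^k$ for the $k$-fold composition of $G$, where $G^0$ has a single index, and $\Maj_{2m+1}$ for the $m+1$ out of $2m+1$ threshold structure.

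A set function is \emph{almost entropic} if it is a limit of positive multiples of joint entropy functions of finite classical random variables. Such functions are polymatroids and form a closed convex cone (see \cite{Csirmaz}). For $\Gamma$ on $[n_0]$, a polymatroid $h$ on $\{0\}\cup[n_0]$ \emph{realizes} $\Gamma$ if $h(\{0\}\cup A)-h(A)=1-\Gamma(A)$ for all $A\subseteq[n_0]$. Define
\begin{eqnarray}
\tau(\Gamma)=\min\Big\{\frac1{n_0}\sum_{i\in[n_0]}h(\{i\}) ~:~ h \mbox{ is almost entropic and realizes } \Gamma\Big\},
\end{eqnarray}
where the minimum exists by compactness. This is a purely classical quantity, the average information ratio of $\Gamma$ when vanishing relative errors in the entropies are tolerated.

\begin{theorem}\label{thm:conv}
Let $\Gamma$ be an access structure and let $1<\beta<\tau(\Gamma)$. There exist integers $m,r\geq1$, depending only on $\Gamma$ and $\beta$, for which the following holds. Set
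\begin{eqnarray}
G=\Maj_{2m+1}\circ\Maj_{2r+1}\circ\Gamma,\qquad \Gamma_{k,M}=\Maj_{2M+1}\circ G^k. \label{struct}
\end{eqnarray}
Then for all integers $k,M\geq0$, every tuple in $\mathcal{R}^*(\Gamma_{k,M})$ satisfies
\begin{eqnarray}
\frac{\RY}{\beta^k}+\frac{R^Q}{M+1}~\geq~2. \label{trade}
\end{eqnarray}
\end{theorem}

Section \ref{sec:conv} contains the proof. For comparison, a perfect classical scheme for $\Gamma$ whose shares are on average $\sigma$ times as long as the secret gives $\RY=2\sigma^k$ and $R^Q=1$ through composition and the one-time pad. Theorem \ref{thm:conv} says that $\RY\geq(2-o(1))\beta^k$ persists as long as $R^Q=o(M)$.

\vspace{0.1in}
Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\beta>1$ and $d\in\mathbb{N}$ such that for all integers $k\geq1$, $M\geq0$, some access structure with $N=(2M+1)d^k$ classical shares and one quantum share has a rate region that contains $(2,\cdots,2,2N+2)$, contains a tuple with $R^Q=1$, and satisfies (\ref{trade}). In particular:
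\begin{enumerate}
\item For $k=1$ and every $M$,
\begin{eqnarray}
\frac{1-1/\beta}{d}\,N~\leq~\min\big\{R^Q:(2,\cdots,2,R^Q)\in\mathcal{R}^*\big\}~\leq~2N+2. \label{lin}
\end{eqnarray}
\item Let $c=\frac12\log_d\beta$. For every $0<\delta<1$, infinitely many of these access structures satisfy
\begin{eqnarray}
R^Q\leq N^{1-\delta} &\Rightarrow& \RY\geq N^{c\delta}. \label{poly}
\end{eqnarray}
\end{enumerate}
\end{theorem}

Section \ref{sec:main} contains the proof. The duals of these structures achieve $(2,\cdots,2,1)$, so (\ref{lin}) also shows that the overhead in Theorem \ref{thm:dual} cannot in general be reduced by more than a constant factor. We do not compute $\beta$ and $d$, and the exponent $c$ given by the proof is very small. We leave open whether classical rates $2$ can ever force a finite quantum rate that is superlinear in $N$.

\section{Proof of Theorem \ref{thm:dual}}\label{sec:dual}

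It suffices to transform a single scheme for $\Gamma$. Its encoder consists of one completely positive map from $Q_0$ to $Q$ for each value $y=(y_1,\cdots,y_N)$ of the classical shares, and each map needs at most $q^{\lambda_0+\lambda^Q}$ Kraus operators. Collect these into an operator $K_y$ from $Q_0$ to $QF$, where $F$ has $\lambda_0+\lambda^Q$ qudits. Then
\begin{eqnarray}
\sum_y |y_1\rangle_{U_1}\cdots|y_N\rangle_{U_N}\otimes K_y
\end{eqnarray}
is an isometry, where $U_i$ has $\lambda_i^Y$ qudits. The new encoder applies this isometry and discards $Q$. It draws independent uniform vectors $Y_i'\in\mathbb{Z}_q^{\lambda_i^Y}$ and applies the phase $|y_i\rangle\mapsto \exp(2\pi\sqrt{-1}\,Y_i'\cdot y_i/q)\,|y_i\rangle$ to $U_i$. The new shares are $Y_1',\cdots,Y_N'$ and $Q'=(U_{[N]},F)$, which have the claimed sizes. Clearly $I(R;Y'_{[N]})=0$.

Fix $A\subseteq[N]$. Given $Y_A'$ we may undo the phases on $U_A$, after which $Y_A'$ is independent of $RQ'$. The unknown phases dephase $U_{A^c}$ completely. This has the same effect as copying $U_{A^c}$ in the standard basis to a register $U'$ and discarding $U'$. Let $\psi$ be the pure state on $R,U_{[N]},F,Q,U'$ produced by the isometry and this copying. Then
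\begin{eqnarray}
I(R;Y_A',Q') &=& I(R;U_{[N]},F)_\psi \\
&=& 2\lambda_0-I(R;U',Q)_\psi \label{d1}\\
&=& 2\lambda_0-I(R;Y_{A^c},Q) \label{d2}\\
&\overset{(\ref{con})}{=}& 2\lambda_0\,\Gamma^\perp(A),
\end{eqnarray}
where (\ref{d1}) holds because $\psi$ is pure, and (\ref{d2}) holds because tracing out $U_{[N]}$ and $F$ leaves exactly the state of $R,Y_{A^c},Q$ in the original scheme. Hence the new scheme satisfies (\ref{con}) for $\Gamma^\perp$.

\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}

We first turn $\tau(\Gamma)>\beta$ into an entropy inequality for one gate, in which the role of the secret is played by an arbitrary quantum system. We then iterate it. The difficulty is that an inner gate need not share any secret perfectly, and that the variables below different inputs of a gate may be correlated. Both effects create error terms, and we show that a majority gate of fixed size keeps them under control at all depths. The top majority gate finally reduces the remaining error to $\lambda^Q/(M+1)$.

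For a signed measure $\xi$ on the subsets of a finite set and a set function $f$, write $\xi(f)=\sum_A\xi(A)f(A)$. The unit mass at $A$ is $\one_A$. For a set $O$, write $f_O(A)=f(O\cup A)$. Expectations $\E$ refer to random choices of index sets, which are fixed whenever an entropy is evaluated. We use the chain rule, strong subadditivity, and the standard properties of classical-quantum states \cite{Wilde} freely.

\subsection{An Inequality for One Gate}

For an access structure $\Gamma$ on $P$ and a function $g$ on the subsets of $P$, define
\begin{eqnarray}
\err_\Gamma(g)=\sum_{S\notin\Gamma}\big(g(S)-g(\emptyset)\big)+\sum_{S\in\Gamma}\big(g(P)-g(S)\big).
\end{eqnarray}
Adding a constant to $g$ does not change $\err_\Gamma(g)$, and every term is non-negative if $g$ is monotone (non-decreasing). Given classical variables $(V_i)_{i\in P}$ and a system $W$, set
\begin{eqnarray}
g(S)=I(V_S;W),\qquad t_i=I(V_i;W,V_{P\setminus\{i\}}),\qquad \bar t=\frac1{|P|}\sum_{i\in P}t_i. \label{gt}
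\end{eqnarray}
A linear inequality among these quantities that holds for all states also holds conditioned on a classical variable, by averaging over its values.

\begin{lemma}\label{lem:cl}
If $0<\alpha'<\tau(\Gamma)$, then there is $K\geq0$ such that for all classical $V_P$ and classical $W$,
\begin{eqnarray}
\alpha' g(P)\leq\bar t+K\,\err_\Gamma(g). \label{cl}
\end{eqnarray}
\end{lemma}

\begin{proof}
The \emph{tight part} of a polymatroid $h$ on a set $E$ is $A\mapsto h(A)-\sum_{j\in A}\big(h(E)-h(E\setminus\{j\})\big)$. Mat\'u\v{s} and Csirmaz \cite{MC} proved that the tight part of an almost entropic function is almost entropic.

Suppose that (\ref{cl}) has a counterexample for each $K=1,2,\cdots$. Each has $g(P)>0$. Give $W$ the index $0$, and let $h_K$ be the tight part of the entropy function of $(W,V_P)$, divided by $g(P)$. Then $h_K(\{0\})=1$ and $h_K(\{i\})=t_i/g(P)$, and the mutual information between $0$ and $S$ under $h_K$ is $g(S)/g(P)$. Since (\ref{cl}) fails, the average of $h_K(\{i\})$ over $P$ is below $\alpha'$ and $\err_\Gamma(g)/g(P)<\alpha'/K$. By subadditivity the $h_K$ are bounded. A limit point is almost entropic, realizes $\Gamma$, and has average at most $\alpha'<\tau(\Gamma)$, a contradiction.
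\end{proof}

The next lemma chooses a conditioning set that makes such error terms small. It is a two-sided version of the familiar device of conditioning on a random number of systems, used for example in \cite{BH}.

\begin{lemma}\label{lem:sweep}
Let $a_0,a_1\geq1$ and consider $a_0+a_1-1$ blocks, each a copy of an access structure on $P$. Let $\xi_0$ and $\xi_1$ be probability distributions on its forbidden and qualified sets, respectively. There is a random pair $(b,O)$, where $b$ is a uniform block and $O$ is a subset of the other blocks that is qualified in exactly $a_1-1$ of them, such that every set function $u$ with values in $[0,L]$ satisfies
\begin{eqnarray}
\E\,(\xi_0-\one_\emptyset)(u_O)\leq\frac{L}{a_0},\qquad \E\,(\one_P-\xi_1)(u_O)\leq\frac{L}{a_1}.
\end{eqnarray}
Here the measures are placed on block $b$.
\end{lemma}

\begin{proof}
Order the blocks uniformly at random and let $b$ be the first. Draw $i\in\{0,\cdots,a_0-1\}$ and $j\in\{0,\cdots,a_1-1\}$ independently and uniformly, and draw $O$ on the other blocks from
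\[
c_{i,j}=\xi_0^{\otimes i}\otimes\one_\emptyset^{\otimes(a_0-1-i)}\otimes\one_P^{\otimes j}\otimes\xi_1^{\otimes(a_1-1-j)}.
\]
After averaging over the order, $\xi_0\otimes c_{i,j}$ and $\one_\emptyset\otimes c_{i+1,j}$ coincide for $i<a_0-1$. For fixed $j$, the sum over $i$ of the first expectation therefore telescopes to a difference of two averages of $u$, which is at most $L$. Likewise $\one_P\otimes c_{i,j}$ and $\xi_1\otimes c_{i,j+1}$ coincide for $j<a_1-1$, so the second expectation telescopes in $j$.
\end{proof}

One majority gate now allows $W$ to be quantum, because another block can serve as a classical substitute for it.

\begin{lemma}\label{lem:qu}
If $0<\alpha<\tau(\Gamma)$, then there is $r\geq1$ such that $\Pi=\Maj_{2r+1}\circ\Gamma$, with index set $[n]$, satisfies
\begin{eqnarray}
g([n])\leq\frac{\bar t}{\alpha}+\err_\Pi(g) \label{qu}
\end{eqnarray}
for all classical $V_{[n]}$ and all quantum $W$, with $g$ and $\bar t$ as in (\ref{gt}).
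\end{lemma}

\begin{proof}
Let $\Gamma$ have $n_0$ indices. Choose $\alpha<\alpha'<\tau(\Gamma)$, take $K$ from Lemma \ref{lem:cl}, and choose $r$ with $1+Kn_02^{n_0}/r\leq\alpha'/\alpha$. Pick a uniform block $b'$. For subsets $S$ of the other $2r$ blocks, put $u(S)=I(V_S;V_{b'})$. By the chain rule, $0\leq u\leq L$ for $L=\sum_{i\in b'}t_i$, and $\E L=n_0\bar t$. Apply Lemma \ref{lem:sweep} to these $2r$ blocks with $a_0=r$, $a_1=r+1$ and uniform $\xi_0,\xi_1$. This gives $(b,O)$ with
\begin{eqnarray}
\E\,\err_\Gamma(u_O)\leq 2^{n_0}n_0\,\bar t/r. \label{q0}
\end{eqnarray}
Under $\Pi$, the set $O$ is forbidden while $O\cup b$ and $O\cup b'$ are qualified. Hence
\begin{eqnarray}
I(V_b;V_{b'}\mid V_O) &\geq& I(V_b;W\mid V_O)-I(V_b;W\mid V_O,V_{b'}) \label{q1}\\
&=& g(O\cup b)+g(O\cup b')-g(O)-g(O\cup b\cup b')\\
&\geq& g([n])-\err_\Pi(g), \label{q2}
\end{eqnarray}
where (\ref{q1}) follows by expanding $I(V_b;W,V_{b'}\mid V_O)$ in two ways. In (\ref{q2}) we used $g(O\cup b\cup b')\leq g([n])$ and the three terms of $\err_\Pi(g)$ indexed by $O$, $O\cup b$ and $O\cup b'$.

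Next apply (\ref{cl}), conditioned on $V_O$, to the variables of block $b$ and the classical system $V_{b'}$. Since $I(V_i;V_{b'},V_{b\setminus\{i\}}\mid V_O)\leq t_i$ for $i\in b$, we obtain
\begin{eqnarray}
\alpha' I(V_b;V_{b'}\mid V_O)\leq\frac1{n_0}\sum_{i\in b}t_i+K\,\err_\Gamma(u_O).
\end{eqnarray}
The block $b$ is uniform among all $2r+1$ blocks. Taking expectations and using (\ref{q0}) and (\ref{q2}) gives $\alpha'\big(g([n])-\err_\Pi(g)\big)\leq(\alpha'/\alpha)\,\bar t$, which is (\ref{qu}).
\end{proof}

\subsection{Measures on the Composed Structure}

Fix $\beta<\alpha<\tau(\Gamma)$ and take $\Pi$ and $n$ from Lemma \ref{lem:qu}. Define
\begin{eqnarray}
\kappa=2^n+1,\quad \gamma=n2^{n-1},\quad C=\kappa\gamma\beta,\quad \epsilon=\frac{2\cdot4^{n+1}}{\sqrt{m+1}},\quad \eta=2\kappa C\epsilon,
\end{eqnarray}
and choose $m$ so large that
\begin{eqnarray}
\eta\leq1,\qquad 1+2n\eta\leq\alpha/\beta. \label{m}
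\end{eqnarray}
In particular $\epsilon\leq1$. Let $G=\Maj_{2m+1}\circ\Pi$ and let $P_e$ be the index set of $G^e$. Thus $P_{e+1}$ consists of $2m+1$ blocks, each made of $n$ copies of $P_e$ and carrying the structure $\Pi\circ G^e$.

We call a signed measure $\xi$ \emph{upward} if $\xi(f)\geq0$ for all monotone $f$, and write $\xi\preceq\xi'$ if $\xi'-\xi$ is upward. An upward measure has total weight zero, and its product with a non-negative measure on a disjoint index set is upward. Put $|\xi|=\frac12\sum_A|\xi(A)|$. The finite case of Strassen's theorem \cite{Strassen} states that every upward $\xi$ can be written as
\begin{eqnarray}
\xi=\sum_{A\subseteq A'}\pi(A,A')\,(\one_{A'}-\one_A), \label{str}
\end{eqnarray}
where $\pi\geq0$ has total weight $|\xi|$ and its two marginals are the negative and the positive part of $\xi$. We call $\xi$ \emph{neutral} if it has total weight zero on the qualified sets and also on the forbidden sets.

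We now define distributions $\mu_e^0$ and $\mu_e^1$ on the forbidden and qualified sets of $G^e$, and a signed measure $\Lambda_e$ that will collect the error terms. Start from $\mu_0^0=\one_\emptyset$, $\mu_0^1=\one_{P_0}$ and $\Lambda_0=0$. To pass from $e$ to $e+1$, define the following measures on one block. For $S\subseteq[n]$, let $\nu_S$ be the product with $\mu_e^1$ on the copies in $S$ and $\mu_e^0$ on the others, and let
\begin{eqnarray}
&&\omega^0=\tfrac12\nu_\emptyset+\tfrac12\operatorname*{avg}_{S\notin\Pi}\nu_S,\qquad \omega^1=\tfrac12\nu_{[n]}+\tfrac12\operatorname*{avg}_{S\in\Pi}\nu_S,\\
&&D_e=\sum_{S\notin\Pi}(\nu_S-\nu_\emptyset)+\sum_{S\in\Pi}(\nu_{[n]}-\nu_S),
\end{eqnarray}
where the averages are uniform. For a signed measure $\zeta$ on one block, let $\langle\zeta\rangle$ be the average of $\zeta\otimes(\omega^0)^{\otimes m}\otimes(\omega^1)^{\otimes m}$ over all orders of the $2m+1$ blocks. Equivalently,
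\begin{eqnarray}
\langle\zeta\rangle(f)=\E\,\zeta(f_O), \label{ins}
\end{eqnarray}
where $\zeta$ sits on a uniform block $b$ and $O$ is a random subset of the other blocks, qualified in exactly $m$ of them. For a signed measure $\xi$ on the subsets of $P_e$, let
\begin{eqnarray}
T\xi=\Big\langle\sum_{i=1}^n(\mu_e^0+\mu_e^1)^{\otimes(i-1)}\otimes\xi\otimes(\mu_e^0+\mu_e^1)^{\otimes(n-i)}\Big\rangle. \label{T}
\end{eqnarray}
Both $\langle\cdot\rangle$ and $T$ are linear and map upward measures to upward measures. We use the same symbols at every level. Finally, set
\begin{eqnarray}
\mu_{e+1}^0=\langle\omega^0\rangle,\qquad \mu_{e+1}^1=\langle\omega^1\rangle,\qquad \Lambda_{e+1}=\langle D_e\rangle+T\Lambda_e,\qquad J_e=\mu_e^1-\mu_e^0.
\end{eqnarray}

\begin{lemma}\label{lem:meas}
For all $e\geq0$, the measures $J_e$ and $\Lambda_e$ are upward, $\Lambda_e$ is neutral, and
\begin{eqnarray}
&&J_{e+1}\preceq\langle\nu_{[n]}-\nu_\emptyset\rangle,\qquad \langle D_e\rangle\preceq2^n\,TJ_e, \label{cmp}\\
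&&|T^{l-1}\Lambda_e|\leq\epsilon^l,\quad\forall l\geq1. \label{mass}
\end{eqnarray}
\end{lemma}

\begin{proof}
Suppose that $J_e$ is upward, as it is for $e=0$. For $S\subseteq S'$, changing one copy at a time writes $\nu_{S'}-\nu_S$ as a sum of distinct products, each with $J_e$ on one copy and $\mu_e^0$ or $\mu_e^1$ on the others. The sum inside (\ref{T}) for $\xi=J_e$ consists of all such products. Hence
\[
0\preceq\langle\nu_{S'}-\nu_S\rangle\preceq TJ_e .
\]
This gives (\ref{cmp}) and shows that $\langle D_e\rangle$ is upward. As $\omega^1-\omega^0$ is a convex combination of measures $\nu_{[n]}-\nu_S$ and $\nu_S-\nu_\emptyset$, also $J_{e+1}$ is upward. By induction all $J_e$ and $\Lambda_e$ are upward.

For the remaining claims, define $\|\xi\|^2=\sum_A\xi(A)^2/(\mu_e^0+\mu_e^1)(A)$ for measures supported within the support of $\mu_e^0+\mu_e^1$. On a block, use $\omega^0+\omega^1$ in the denominator instead. By Cauchy-Schwarz, $|\xi|\leq\|\xi\|$. We claim that if $\zeta$ is neutral on a block and is supported within the support of $\omega^0+\omega^1$, then $\langle\zeta\rangle$ is neutral and
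\begin{eqnarray}
\|\langle\zeta\rangle\|=\|\zeta\|/\sqrt{m+1}. \label{spread}
\end{eqnarray}
Indeed, $\omega^0$ and $\omega^1$ live on the forbidden and the qualified sets of the block, so $\zeta=\phi_0\omega^0+\phi_1\omega^1$ with densities satisfying $\omega^z(\phi_z)=0$, and $\|\zeta\|^2=\omega^0(\phi_0^2)+\omega^1(\phi_1^2)$. Under $\mu_{e+1}^z$, a uniform set of $m+1$ blocks is drawn from $\omega^z$, and given this set the blocks are independent. The density of $\langle\phi_z\omega^z\rangle$ with respect to $\mu_{e+1}^z$ is the average of $\phi_z$ over these $m+1$ blocks. It has mean zero and second moment $\omega^z(\phi_z^2)/(m+1)$. Since $\mu^0_{e+1}$ and $\mu^1_{e+1}$ have disjoint supports, the claim follows.

Now $\omega^0+\omega^1\geq2^{-n-1}\sum_S\nu_S=2^{-n-1}(\mu_e^0+\mu_e^1)^{\otimes n}$ pointwise. Thus $\|\nu_S\|^2\leq2^{n+1}$, and the neutral measure $D_e$ has norm at most $4^{n+1}$. If $\xi$ is neutral, then each of the $n$ summands in (\ref{T}) is neutral, because the qualification of a block depends on a copy only through the qualification of that copy. Each summand has squared norm at most $2^{n+1}2^{n-1}\|\xi\|^2$. As $n2^n\leq4^{n+1}$, (\ref{spread}) gives
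\[
\|\langle D_e\rangle\|\leq\epsilon/2,\qquad \|T\xi\|\leq(\epsilon/2)\|\xi\|,
\]
and both measures are neutral. By induction $\Lambda_e$ is neutral with $\|\Lambda_e\|\leq\epsilon$, and (\ref{mass}) follows.
\end{proof}

\subsection{The Composition Inequality}

An \emph{information function} on $P_e$ is a function
\begin{eqnarray}
f(A)=I(X_A;W\mid Z),\qquad A\subseteq P_e,
\end{eqnarray}
where $X=(X_p)_{p\in P_e}$ and $Z$ are classical and $W$ is any quantum system, possibly containing copies of classical variables. It is monotone, and $f_O-f(O)$ is again an information function, obtained by adding $X_O$ to $Z$. Let $\Hb(X)$ be the average of $H(X_p)$ over $p\in P_e$. For $a\geq0$, call $\xi$ \emph{$a$-bounded} if $\xi(f)\leq a\Hb(X)$ for every information function $f$.

Suppose that $\xi$ is $a$-bounded and has total weight zero. Fix the sets outside one copy of $P_e$ and apply the bound to that copy. The other factors in each summand of (\ref{T}) have total weight $2^{n-1}$, all $n$ copies in a block occur, and the block is uniform. Therefore
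\begin{eqnarray}
T\xi \mbox{ is } \gamma a\mbox{-bounded and has total weight zero.} \label{lift}
\end{eqnarray}

\begin{lemma}\label{lem:comp}
For every $e\geq0$, the measure $J_e-\Lambda_e$ is $\beta^{-e}$-bounded.
\end{lemma}

\begin{proof}
For $e=0$ the claim is $I(X_p;W\mid Z)\leq H(X_p)$, which holds because $X_p$ is classical. Assume the claim at levels $0,\cdots,e$.

\paragraph{Correlation between two copies:} Let $X,X'$ be two classical families indexed by $P_e$, let $Z$ be classical, and put $s=\beta^{-e}\Hb(X)$ and $s'=\beta^{-e}\Hb(X')$. Define the bilinear form
\[
[\xi,\xi']=\sum_{A,B}\xi(A)\,\xi'(B)\,I(X_A;X'_B\mid Z).
\]
We first show that
\begin{eqnarray}
[\Lambda_e,J_e]\leq\eta\,(s+s'). \label{sib}
\end{eqnarray}
If $\xi$ is upward, then by (\ref{str}),
\[
\sum_A\xi(A)\,I(X_A;X'_B\mid Z)=\sum_{A\subseteq A'}\pi(A,A')\,I(X'_B;X_{A'}\mid Z,X_A).
\]
As a function of $B$, this is a non-negative combination of information functions with total weight $|\xi|$. Hence
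\begin{eqnarray}
\xi\mbox{ upward and }\xi'\mbox{ $a$-bounded} &\Rightarrow& [\xi,\xi']\leq|\xi|\,a\,\Hb(X'), \label{bil}
\end{eqnarray}
and the same holds with the two sides exchanged.

Define measures on the subsets of $P_e$ by $\Theta_0=J_e$ and $\Theta_l=(\kappa T)^{l-1}\Lambda_{e-l+1}$ for $1\leq l\leq e+1$. Then $\Theta_1=\Lambda_e$ and $\Theta_{e+1}=0$. By Lemma \ref{lem:meas}, $\Theta_l$ is upward and $|\Theta_l|\leq(\kappa\epsilon)^l$ for $l\geq1$. Moreover,
\begin{eqnarray}
\Theta_l-\Theta_{l+1}\mbox{ is }C^l\beta^{-e}\mbox{-bounded},\qquad 0\leq l\leq e. \label{step}
\end{eqnarray}
For $l=0$ this is the induction hypothesis. For $l\geq1$, put $j=e-l$. By (\ref{cmp}),
\[
\Lambda_{j+1}-\kappa T\Lambda_j=\langle D_j\rangle-2^nT\Lambda_j\preceq2^nT(J_j-\Lambda_j),
\]
so the left side is $\kappa\gamma\beta^{-j}$-bounded by the hypothesis at level $j$ and (\ref{lift}). Applying $(\kappa T)^{l-1}$ to it gives $\Theta_l-\Theta_{l+1}$, which is then $(\kappa\gamma)^l\beta^{-j}$-bounded by (\ref{lift}). This is (\ref{step}).

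We now descend through the two copies alternately:
\begin{eqnarray}
[\Lambda_e,J_e] &=& \sum_{l=1}^e\Big([\Theta_l,\Theta_{l-1}]-[\Theta_{l+1},\Theta_l]\Big)\\
&=& \sum_{l=1}^e\Big([\Theta_l,\Theta_{l-1}-\Theta_l]+[\Theta_l-\Theta_{l+1},\Theta_l]\Big)\\
&\leq& \sum_{l=1}^e(\kappa\epsilon)^l\big(C^{l-1}s'+C^ls\big) \label{s1}\\
&\leq& (s+s')\sum_{l\geq1}(\eta/2)^l~\leq~\eta\,(s+s'),
\end{eqnarray}
where (\ref{s1}) follows from (\ref{bil}) and (\ref{step}), and the last step uses $\eta\leq1$. This proves (\ref{sib}).

\paragraph{The induction step:} Let $f(A)=I(X_A;W\mid Z)$ be an information function on $P_{e+1}$, and fix a pair $(b,O)$ in (\ref{ins}). Let $X^1,\cdots,X^n$ be the families on the $n$ copies of $P_e$ in block $b$, and put $s_i=\beta^{-e}\Hb(X^i)$. By (\ref{str}) applied to $J_e$, there is a random pair of nested sets with marginals $\mu_e^0$ and $\mu_e^1$. Draw independent such pairs $A_i^0\subseteq A_i^1$ for $i\in[n]$, and write $V_i^z=X^i_{A_i^z}$. A subscript $-i$ stands for $[n]\setminus\{i\}$.

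Apply (\ref{qu}) to $V_1^1,\cdots,V_n^1$ and $W$, conditioned on $(Z,X_O,V^0_{[n]})$. In this application, $g(S)$ has expectation $(\nu_S-\nu_\emptyset)(f_O)$, and $t_i=f_i(A_i^1)-f_i(A_i^0)$, where
\[
f_i(A)=I\big(X_A^i;W,V^1_{-i}\mid Z,X_O,V^0_{-i}\big)
\]
is an information function on $P_e$ that does not depend on the $i$-th pair. Averaging over the pairs and using the induction hypothesis, we get
\begin{eqnarray}
(\nu_{[n]}-\nu_\emptyset)(f_O) &\leq& \frac1{\alpha n}\sum_i\E J_e(f_i)+D_e(f_O)\\
&\leq& \frac1{\alpha n}\sum_i\big(s_i+\E\Lambda_e(f_i)\big)+D_e(f_O). \label{i1}
\end{eqnarray}
To bound $\Lambda_e(f_i)$, expand $f_i$ by the chain rule:
\begin{eqnarray}
f_i(A)=\sum_{j\neq i}\Big(I(X_A^i;V_j^1\mid Z_{ij})-I(X_A^i;V_j^0\mid Z_{ij})\Big)+I\big(X_A^i;W\mid Z,X_O,V^1_{-i}\big). \label{i2}
\end{eqnarray}
Here $Z_{ij}$ consists of $Z$, $X_O$, the $V^1_{j'}$ with $j'<j$, and the $V^0_{j'}$ with $j'>j$, always omitting $j'=i$. It does not depend on the $j$-th pair. Applying $\Lambda_e$ and averaging over that pair turns the $j$-th summand into $[\Lambda_e,J_e]$ for $X^i,X^j,Z_{ij}$, which is at most $\eta(s_i+s_j)$ by (\ref{sib}).

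Up to a constant, which $\Lambda_e$ annihilates, the last term of (\ref{i2}) is $f_O$ evaluated at the set that equals $A$ on copy $i$ and $A_j^1$ on each copy $j\neq i$. Its contribution is $\zeta_i(f_O)$, where $\zeta_i$ is the product with $\Lambda_e$ on copy $i$ and $\mu_e^1$ on the others. Thus
\begin{eqnarray}
\sum_i\E\Lambda_e(f_i)\leq2n\eta\sum_is_i+\sum_i\zeta_i(f_O). \label{i3}
\end{eqnarray}
Since $\Lambda_e$ is upward, (\ref{T}) gives $0\preceq\langle\sum_i\zeta_i\rangle\preceq T\Lambda_e$. Also, the average of $\frac1n\sum_is_i$ over $b$ is $\beta^{-e}\Hb(X)$. Substituting (\ref{i3}) in (\ref{i1}), averaging over $(b,O)$, and using $\alpha n\geq1$, we conclude that
\begin{eqnarray}
J_{e+1}(f) &\overset{(\ref{cmp})}{\leq}& \langle\nu_{[n]}-\nu_\emptyset\rangle(f)\\
&\leq& \frac{1+2n\eta}{\alpha}\,\beta^{-e}\Hb(X)+(T\Lambda_e)(f)+\langle D_e\rangle(f)\\
&\overset{(\ref{m})}{\leq}& \beta^{-(e+1)}\Hb(X)+\Lambda_{e+1}(f).
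\end{eqnarray}
This is the claim at level $e+1$.
\end{proof}

\subsection{Accounting for the Quantum Share}

Consider any scheme for $\Gamma_{k,M}$, whose index set consists of $2M+1$ blocks, each a copy of $P_k$. Define
\[
f(A)=I(Y_A;R,Q),\qquad u(A)=I(Y_A;Q).
\]
The function $u$ is monotone, and $0\leq u\leq H(Q)\leq\lambda^Q$ because $Y_A$ is classical. By the chain rule and (\ref{con}),
\begin{eqnarray}
f(A)=u(A)+I(R;Y_A,Q)-I(R;Q)=u(A)+2\lambda_0\,\Gamma_{k,M}(A). \label{fu}
\end{eqnarray}

Write $\Lambda_k$ as in (\ref{str}). Since it is neutral, no pair of positive weight has $A$ forbidden and $A'$ qualified. Replace $A$ by $\emptyset$ in the forbidden pairs and $A'$ by $P_k$ in the qualified pairs. This gives
\begin{eqnarray}
\Lambda_k\preceq p_0(\xi_0-\one_\emptyset)+p_1(\one_{P_k}-\xi_1), \label{dom}
\end{eqnarray}
where $\xi_0,\xi_1$ are distributions on the forbidden and the qualified sets of $G^k$, and $p_0,p_1\geq0$ satisfy $p_0+p_1=|\Lambda_k|\leq1$. Take $(b,O)$ from Lemma \ref{lem:sweep} for these distributions and $a_0=a_1=M+1$. As $O$ is qualified in exactly $M$ blocks, (\ref{fu}) reads $f_O=u_O+2\lambda_0G^k$ on the subsets of block $b$. Therefore
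\begin{eqnarray}
2\lambda_0 &\leq& \E J_k(f_O) \label{f1}\\
&\leq& \beta^{-k}\,\E\Hb(Y_b)+\E\Lambda_k(f_O) \label{f2}\\
&=& \frac{\beta^{-k}}N\sum_{i\in[N]}H(Y_i)+\E\Lambda_k(u_O) \label{f3}\\
&\leq& \frac{\beta^{-k}}N\sum_{i\in[N]}\lambda_i^Y+\frac{\lambda^Q}{M+1}, \label{f4}
\end{eqnarray}
where (\ref{f1}) holds because $J_k(G^k)=1$ and $J_k(u_O)\geq0$, and (\ref{f2}) is Lemma \ref{lem:comp} with $W=RQ$ and $Z=Y_O$. In (\ref{f3}) we used that $b$ is uniform and $\Lambda_k$ is neutral, and (\ref{f4}) follows from (\ref{dom}) and Lemma \ref{lem:sweep}. Dividing by $\lambda_0$ gives (\ref{trade}) for every scheme, and hence on the closure.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We use three known facts.
\begin{enumerate}
\item[(F1)] There is a loopless matroid $\mathsf{M}$ on $175$ elements whose rank function is almost entropic, while the rank function $\mathrm{rk}^\perp$ of its dual matroid is not (Section 4 of \cite{Csirmaz}; see also Sections 3 and 5 of \cite{Kapre}).
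\item[(F2)] For an access structure without redundant indices, every realizing polymatroid has all singleton values at least $1$, and at most one has all singleton values equal to $1$ (Claim 1 and Theorem 18 of \cite{Csirmaz}, the latter due to Blakley and Kabatianski).
\item[(F3)] For every $\theta>0$, the spanning sets of a loopless almost entropic matroid of positive rank have a perfect classical scheme with a uniform secret and finite alphabets, in which the logarithm of each share alphabet size is at most $1+\theta$ times that of the secret (Theorem 3 and the last paragraph of Section 4 of \cite{Kapre}).
\end{enumerate}
Let $\Gamma$ consist of the dependent sets of the dual matroid of $\mathsf{M}$. A set is dependent there exactly when its complement does not span $\mathsf{M}$, so $\Gamma^\perp$ consists of the spanning sets of $\mathsf{M}$. This is the pair of access structures studied in \cite{Kapre}. Each element lies in a basis of $\mathsf{M}$, so neither structure has a redundant index.

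\subsection{Converse}

We check that $\tau(\Gamma)>1$. The free coextension of the dual matroid has the rank function
\[
h(A)=\min\{|A|,\,\mathrm{rk}^\perp(A)+1\},\qquad h(\{0\}\cup A)=\mathrm{rk}^\perp(A)+1,
\]
which realizes $\Gamma$ and has all singleton values $1$. If $\tau(\Gamma)\leq1$, then $h$ is almost entropic by (F2). A conditional entropy function is a convex combination of entropy functions, so $\mathrm{rk}^\perp(A)=h(\{0\}\cup A)-h(\{0\})$ is almost entropic too. This contradicts (F1).

Fix $1<\beta<\tau(\Gamma)$ and take $\Gamma_{k,M}$ from Theorem \ref{thm:conv}. With $d=175(2r+1)(2m+1)$, it has $N=(2M+1)d^k$ classical shares and satisfies (\ref{trade}). For $k=1$ and $\RY=2$, we get
\[
R^Q\geq2(1-1/\beta)(M+1)\geq(1-1/\beta)N/d,
\]
which is the lower bound in (\ref{lin}).

For (\ref{poly}), take any $k\geq1$, put $B=d^k$, and let $M$ be the smallest integer with $N=(2M+1)B\geq(2B)^{1/\delta}$. Then $N\leq(2B)^{1/\delta}+2B\leq2(2B)^{1/\delta}$, so
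\[
2B\leq N^\delta\leq4B\leq B^2 .
\]
It follows that $M+1\geq N/(2B)\geq N^{1-\delta}$. If $R^Q\leq N^{1-\delta}$, then (\ref{trade}) gives $\RY\geq\beta^k=B^{2c}\geq N^{c\delta}$.

\subsection{Achievability}

Every access structure has a perfect classical scheme \cite{ISN}. Using one to share the key of the quantum one-time pad gives a tuple with $R^Q=1$.

To achieve classical rates $2$, we first treat the dual structure. Duality commutes with composition and $\Maj_{2m+1}$ is self-dual, so
\[
\Gamma_{k,M}^\perp=\Maj_{2M+1}\circ\big(\Maj_{2m+1}\circ\Maj_{2r+1}\circ\Gamma^\perp\big)^k .
\]
Fix $\theta>0$. Take independent copies of the scheme in (F3), restrict the set of secrets, and pad the shares. For all large $\ell$, this gives a perfect scheme for $\Gamma^\perp$ with an $\ell$-bit secret and shares of at most $(1+2\theta)\ell$ bits. For each majority gate and large $\ell$, Shamir's scheme \cite{Shamir} over $\mathbb{F}_{2^\ell}$ has $\ell$-bit shares. Proceed from the top gate downward, sharing each share again with fresh randomness. The result is a perfect scheme for $\Gamma_{k,M}^\perp$ with shares of at most $(1+2\theta)^k\ell$ bits.

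Now take $q=2$ and $\ell=2\lambda_0$. Encrypt $Q_0$ with the quantum one-time pad, let $Q$ be the encrypted state, and distribute the $\ell$-bit key with this scheme. A qualified set learns the key and decrypts. For a forbidden set the key remains uniform, so $Q$ is maximally mixed and independent of $R$ and the observed shares. The classical shares alone are independent of $R$. Thus (\ref{con}) holds exactly, and letting $\theta\to0$ gives
\begin{eqnarray}
(2,\cdots,2,1)\in\mathcal{R}^*(\Gamma_{k,M}^\perp).
\end{eqnarray}
Theorem \ref{thm:dual} then gives $(2,\cdots,2,2N+2)\in\mathcal{R}^*(\Gamma_{k,M})$, which completes the proof.

\begin{remark}\label{rem:basic}
The converse proofs in \cite{Sun} use strong subadditivity, weak monotonicity, dimension bounds, and the non-negativity of a conditional entropy one of whose two arguments is classical. Applied to $R,Q,Y_1,\cdots,Y_N$, these inequalities and (\ref{con}) cannot exclude the tuple $(2,\cdots,2,1)$ for the structures of Theorem \ref{thm:main}.

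To see this, let $h'$ be a limit point of the normalized entropy functions of the classical schemes above. It realizes $\Gamma_{k,M}^\perp$ on $E=\{0\}\cup[N]$ with singleton values $1$. Its dual polymatroid $h(A)=h'(E\setminus A)+|A|-h'(E)$ realizes $\Gamma_{k,M}$ with singleton values at most $1$. In units of $\lambda_0$, assign the formal entropies
\[
H(Y_A)=2h(A),\qquad H(Y_A,R)=H(Y_A,Q)=2h(A)+1,\qquad H(Y_A,R,Q)=2h(\{0\}\cup A).
\]
They satisfy (\ref{con}), the dimension bounds for $(2,\cdots,2,1)$, and the classical non-negativity conditions. Strong subadditivity need only be checked for two single systems conditioned on a set of others, where it follows from the submodularity of $h$ and $h(\{0\})=1$. For weak monotonicity, let $S,U,U'$ be disjoint sets of systems. The term $H(S\mid U)$ can be negative only if $S$ contains one of $R,Q$ and $U$ contains the other. In that case $H(S\mid U)\geq-1$ and $H(S\mid U')\geq1$, so the sum is non-negative.
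\end{remark}

\begin{thebibliography}{99}

\bibitem{AMTW}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,'' in \emph{Proc. 41st IEEE Symposium on Foundations of Computer Science}, 2000, pp. 547--553.

\bibitem{BR}
P.~O. Boykin and V.~Roychowdhury, ``Optimal encryption of quantum bits,'' \emph{Physical Review A}, vol.~67, p. 042317, 2003.

\bibitem{HBB}
M.~Hillery, V.~Bu\v{z}ek, and A.~Berthiaume, ``Quantum secret sharing,'' \emph{Physical Review A}, vol.~59, p. 1829, 1999.

\bibitem{CGL}
R.~Cleve, D.~Gottesman, and H.-K. Lo, ``How to share a quantum secret,'' \emph{Physical Review Letters}, vol.~83, p. 648, 1999.

\bibitem{Gottesman}
D.~Gottesman, ``Theory of quantum secret sharing,'' \emph{Physical Review A}, vol.~61, p. 042311, 2000.

\bibitem{NMI}
A.~C. Nascimento, J.~Mueller-Quade, and H.~Imai, ``Improving quantum secret-sharing schemes,'' \emph{Physical Review A}, vol.~64, p. 042311, 2001.

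\bibitem{SS}
S.~K. Singh and R.~Srikanth, ``Generalized quantum secret sharing,'' \emph{Physical Review A}, vol.~71, p. 012328, 2005.

\bibitem{FG}
B.~Fortescue and G.~Gour, ``Reducing the quantum communication cost of quantum secret sharing,'' \emph{IEEE Transactions on Information Theory}, vol.~58, no.~10, pp. 6659--6666, 2012.

\bibitem{Sun}
H.~Sun, ``Quantum secret sharing with classical and quantum shares,'' arXiv preprint, July 2025.

\bibitem{Kaced}
T.~Kaced, ``Information inequalities are not closed under polymatroid duality,'' \emph{IEEE Transactions on Information Theory}, vol.~64, pp. 4379--4381, 2018.

\bibitem{Csirmaz}
L.~Csirmaz, ``Secret sharing and duality,'' \emph{Journal of Mathematical Cryptology}, vol.~15, pp. 157--173, 2021, arXiv:1909.13663.

\bibitem{Kapre}
S.~Kapre, ``Duality can increase the complexity of perfect secret sharing,'' arXiv:2612.42440, 2026.

\bibitem{Peng}
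X.~Peng, ``Perfect secret sharing at the almost-entropic optimum,'' Hexagon 2612.02757v1, 2026.

\bibitem{Lasri}
O.~Lasri, ``Complexity and duality of perfect secret-sharing schemes,'' Hexagon 2612.06235v1, 2026.

\bibitem{SunCone}
H.~Sun, ``Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone,'' arXiv:2612.03820, 2026.

\bibitem{Fanizza}
M.~Fanizza, ``Quantum entropies violate classical entropy inequalities without entanglement,'' arXiv:2612.06097, 2026.

\bibitem{BKL}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. 52nd IEEE Symposium on Foundations of Computer Science}, 2011, pp. 609--618.

\bibitem{Wilde}
M.~M. Wilde, \emph{Quantum Information Theory}. Cambridge University Press, 2013.

\bibitem{MC}
F.~Mat\'u\v{s} and L.~Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~11, pp. 6007--6018, 2016.

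\bibitem{BH}
F.~G. S.~L. Brand\~ao and A.~W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' \emph{Communications in Mathematical Physics}, vol. 353, pp. 469--506, 2017.

\bibitem{Strassen}
V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Annals of Mathematical Statistics}, vol.~36, no.~2, pp. 423--439, 1965.

\bibitem{ISN}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' \emph{Electronics and Communications in Japan (Part III)}, vol.~72, no.~9, pp. 56--64, 1989.

\bibitem{Shamir}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, pp. 612--613, 1979.

\end{thebibliography}

\end{document}
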